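# The number of solutions of the variational Bayes and EM algorithms for a normal mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions to which the variational Bayes and EM algorithms can converge when a mixture of $m$ normal densities in $d$ dimensions, with unrestricted covariances, is fitted to $n$ observations. Up to logarithmic factors, the likelihood has $n^{(m-1)d}$ distinct local maxima, for every positive continuous sampling density with Gaussian tails. If the data come from a normal mixture with $m_0<m$ components, then $n^{(m-m_0)d}$ of these maxima lie near the true density. Variational Bayes with a fixed conjugate prior has only polylogarithmically many distinct solutions there, and we find the exact exponent for priors that become vague at any polynomial rate. Every solution near the true density estimates it at the rate $n^{-1/2}\log n$, and for normal data there are no other solutions.

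**Keywords:** Mixture model, Variational Bayes, EM algorithm, Spurious maxima, Vague priors

## 1 Introduction

Normal mixtures are fitted by iterative algorithms, and the answer depends on the starting value. When each component has its own covariance matrix the likelihood is unbounded. It also has spurious local maxima, at which a component fits a few observations lying close to a hyperplane (Day (1969); McLachlan and Peel (2000)). Proposed remedies include constraints (Hathaway (1985)), penalties (Chen and Tan (2009)) and the variational Bayes method of Attias (1999).

The theory of these remedies mostly concerns a global optimum. For variational Bayes, see Watanabe and Watanabe (2006), Chérief-Abdellatif and Alquier (2018), Wang and Yang (2024) and the preprint arXiv:2612.16309. An algorithm, however, returns a fixed point. Wang and Titterington (2006) studied the variational Bayes mapping $T$ through the iteration

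$$\Theta^{(k)}=(1-\varepsilon)\Theta^{(k-1)}+\varepsilon T(\Theta^{(k-1)}),\qquad 0<\varepsilon<2, \tag{1}$$

which Peters and Walker (1978) had introduced for maximum likelihood. For a correctly specified model they showed that (1), started near the true value, converges to a point within $O(1/n)$ of the maximum likelihood estimator, so that the prior is asymptotically irrelevant. They restricted themselves to a local result because the free energy, like the likelihood, may be multimodal. This leaves two questions: how many other solutions are there, and does the agreement between the two methods extend to them?

Little is known about the number of solutions. Reeds (1985) found a Poisson limit for the number of false maxima of the Cauchy location likelihood. For two univariate normal components, Améndola et al. (2016) constructed special samples with arbitrarily many critical points. Jin et al. (2016) showed that the population likelihood can have bad local maxima even when the covariances are known. Mei et al. (2018) matched sample and population critical points on compact sets under a non-degeneracy condition, which excludes both spurious maxima and overfitted models. We know of no earlier result giving the order of growth of the number of solutions for a random sample.

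In this paper we determine that order for the likelihood. We also determine it for variational Bayes near the true density, as a function of the scale of the prior. The two methods differ by a power of $n$ as soon as one component is superfluous. No restriction is placed on the fitted means or covariances.

## 2 The mixture model and the variational approximation

Let $y_1,y_2,\ldots$ be independent with density $f$ on $\mathbb R^d$. We fit $m\ge2$ normal densities $\phi_s=\phi_{\theta_s}$, where $\theta_s=(\mu_s,\Gamma_s)$ and $\Sigma_s=\Gamma_s^{-1}$ is the covariance matrix. Throughout, $\ell=\log n$, and $c$, $C$ are positive constants that do not depend on $n$ or on the sample.

We use the priors of Wang and Titterington (2006). The weights are symmetric Dirichlet with parameter $\lambda^0>0$. Each $\Gamma_s$ is Wishart with $\nu^0>d-1$ degrees of freedom and mean $\nu^0(\Phi^0)^{-1}$. Given $\Gamma_s$, the mean $\mu_s$ is normal with mean $\rho^0$ and precision $\beta^0\Gamma_s$.

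The variational posterior is determined by $\Theta=(N_s,\mu_s,\Gamma_s)_{s\le m}$. Here $N_s>0$ is the expected count of component $s$, and $\mu_s$, $\Gamma_s$ now denote variational posterior means. The estimate of the weight is $(N_s+\lambda^0)/(n+m\lambda^0)$. Given $\Theta$, the optimal label probabilities are

$$r_s(y)=\frac{w_s\phi_s(y)}{p_\Theta(y)},\qquad p_\Theta=\sum_{s=1}^m w_s\phi_s,\qquad w_s=\frac{\omega(N_s)}{n}, \tag{2}$$

where, with $\psi$ the digamma function,

$$\log\omega(N)=\psi(N+\lambda^0)+\frac12\sum_{j=1}^d\Big\{\psi\Big(\frac{N+\nu^0+1-j}2\Big)-\log\frac{N+\nu^0}2\Big\}-\frac d{2(N+\beta^0)}.$$

The next iterate $T(\Theta)$ is the solution of

$$N_s=\sum_i r_s(y_i),\qquad \sum_i r_s(y_i)(y_i-\mu_s)=\beta^0(\mu_s-\rho^0), \tag{3}$$

$$(N_s+\nu^0)\Sigma_s=\sum_i r_s(y_i)(y_i-\mu_s)(y_i-\mu_s)'+\beta^0(\mu_s-\rho^0)(\mu_s-\rho^0)'+\Phi^0. \tag{4}$$

To include vague priors, we fix a positive definite $\Phi^1$ and $\beta^1>0$ and put

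$$\Phi^0=\tau^2\Phi^1,\qquad \beta^0=\tau^2\beta^1,\qquad \tau=n^{-\kappa}.$$

Thus $\kappa=0$ is a fixed prior. We let $\kappa=\infty$ denote the EM algorithm, which is (2)–(4) with $\omega(N)=N$ and $\nu^0=\tau=0$. The usual expansions of $\psi$ and $\psi'$, with the inequalities $\psi(x)<\log x$ and $\psi'(x)>1/x$, give in every case

$$\omega'>0,\qquad |\omega(N)-N|\le C,\qquad |\omega'(N)-1|\le C/N\quad(N\ge1). \tag{5}$$

In particular, $p_\Theta$ is within $O(1/n)$ in $L^1$ of the plug-in density estimate. At a fixed point, (3) and (4) say that every quadratic polynomial $h$ satisfies

$$\begin{aligned}\sum_i r_s(y_i)h(y_i)={}&N_s\int h\phi_s+\beta^0\nabla h(\mu_s)'(\mu_s-\rho^0)\\&+\tfrac12\operatorname{tr}\big[\nabla^2h\,\{\nu^0\Sigma_s-\beta^0(\mu_s-\rho^0)(\mu_s-\rho^0)'-\Phi^0\}\big].\end{aligned} \tag{6}$$

In the coordinates $x_s=\omega(N_s)$, the mapping $T$ is exactly the EM mapping for the penalised loglikelihood

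$$\mathcal L=\sum_i\log\sum_s x_s\phi_s(y_i)-\sum_s\Omega(x_s)+\sum_sP(\theta_s), \tag{7}$$

where $\Omega'(x)=\omega^{-1}(x)/x$ and

$$2P(\theta)=\nu^0\log|\Gamma|-\operatorname{tr}(\Phi^0\Gamma)-\beta^0(\mu-\rho^0)'\Gamma(\mu-\rho^0).$$

The fixed points are therefore the critical points of $\mathcal L$. We call one *stable* if $I_o=-\nabla^2\mathcal L$ is positive definite there. The Jacobian of $T$ is then $I-I_c^{-1}I_o$, where $I_c\ge I_o$ is the corresponding complete-data matrix (Dempster et al. (1977)). Its eigenvalues lie in $[0,1)$, so a stable fixed point attracts (1) for every $0<\varepsilon<2$. For EM it is a strict local maximum of the likelihood.

Two fixed points are called *distinct* if, however their components are matched, some matched pair of normal densities is at $L^1$ distance at least $1$. We write $M(\mathcal E)$ for the largest number of pairwise distinct members of a set $\mathcal E$. Relabellings and near copies are thus counted once. The sets of all fixed points and of stable fixed points are $\mathcal F$ and $\mathcal S$. Their subsets with $\|p_\Theta-f\|_1\le\delta$ are $\mathcal F_\delta$ and $\mathcal S_\delta$.

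## 3 The number of solutions of the generalised iterative algorithm

Define $H(b)=\sum_{j=1}^d(d+2-2j)b_j$ and

$$\gamma(\kappa)=\max\Big\{H(b):\ \kappa\ge b_1\ge\cdots\ge b_d\ge0,\ \sum_jb_j\le1\Big\}. \tag{8}$$

This function is piecewise linear. It equals $\lfloor(d+1)^2/4\rfloor\kappa$ for $\kappa\le1/\lceil d/2\rceil$, is less than $d$ for $\kappa<1$, and equals $d$ for $\kappa\ge1$. When $d=3$, for example, $\gamma(\kappa)=\min(4\kappa,\,1+2\kappa,\,3)$.

The first theorem covers the whole parameter space and does not require the model to be correct.

**Theorem 1** *Let $f$ be continuous and positive, with $f(y)\le Ce^{-c|y|^2}$. With probability 1 the following hold for all large $n$.*

*(a) For the EM algorithm,*

$$c\,n^{(m-1)d}\le M(\mathcal S)\le M(\mathcal F)\le n^{(m-1)d}\ell^C.$$

*(b) If also $f$ is continuously differentiable and $\int|\nabla f|^2/f<\infty$, then for variational Bayes with a fixed prior $M(\mathcal F)\le n^{(m-1)\gamma(1/4)}\ell^C$.*

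We do not claim that part (b) is sharp. Near the true density, however, the exponent can be found for every $\kappa$.

**Theorem 2** *Let $f$ be a normal mixture with exactly $m_0<m$ components, and let $0\le\kappa\le\infty$. For every sufficiently small $\delta>0$, with probability 1 for all large $n$,*

$$M(\mathcal F_\delta)\le n^{(m-m_0)\gamma(\kappa)}\ell^C,$$

*and, if $\kappa>0$,*

$$M(\mathcal S_\delta)\ge c\,n^{(m-m_0)\gamma(\kappa)}.$$

*If $m_0=1$, the same bounds hold for $\mathcal F$ and $\mathcal S$.*

In particular, for normal data EM has $n^{(m-1)d+o(1)}$ distinct attracting solutions, while variational Bayes with a fixed prior has at most $\ell^C$ distinct fixed points of any kind.

The proofs are in the Appendix, and we outline them here. A component whose principal standard deviations are $n^{-b_j}$ can be placed and oriented in about $n^{H(b)}$ distinct ways (Appendix C). The constraint $\sum b_j\le1$ says that such a component typically covers some observations. The constraint $b_1\le\kappa$ is the effect of the prior. It does not follow from (4), which allows standard deviations as small as $\tau n^{-1/2}$, and it is proved in Section 4 with the help of Appendices A and B. Appendix D then gives the upper bounds. For the lower bounds we show that a positive fraction of all placements support a stable solution. Appendix E does this by comparison with a model in which the extra component is really present. Appendix F uses groups of $d+1$ observations near a hyperplane, which is the mechanism identified by Day (1969).

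## 4 The convergence rate of the solutions and the width of their components

**Theorem 3** *Let $f$ be a normal mixture with $m_0\le m$ components, and let $0\le\kappa\le\infty$. There is $\delta_0>0$ such that, with probability 1 for all large $n$, every $\Theta\in\mathcal F_{\delta_0}$ satisfies*

$$\|p_\Theta-f\|_1\le\frac{C\ell}{\sqrt n},\qquad \min_s\lambda_{\min}(\Sigma_s)\ge\frac{c\,\tau^2}{\ell^3}. \tag{9}$$

*If $m_0=1$, then (9) holds for every fixed point.*

*Proof.* We consider only samples that are regular in the sense of Lemma 1 in Appendix A, so the argument is deterministic. Suppose that no $\delta_0$, $c$, $C$ work. Then there is a sequence of regular samples and fixed points, with $n\to\infty$ and $p=p_\Theta\to f$ in $L^1$, such that no subsequence satisfies (9) with fixed constants.

Put $\chi^2=\int(p-f)^2/p$. Lemma 3 in Appendix B provides a subsequence, a division of the components into *near* and *stray* ones, and a function $g=\sum_sr_sh_s$. For a stray component $h_s=1$. For a near component, $\theta_s$ converges and $h_s$ has bounded coefficients. Hence (5) and (6) give $\sum_ig(y_i)=n\int gp+O(1)$.

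Since $|g|\le C(1+|y|^2)$, we can apply Lemma 1(iii) to the restriction of $g$ to the ball $B$ of that lemma. Using (13) we obtain

$$\tfrac12n\chi^2\le n\int g(p-f)=\sum_ig(y_i)-n\int gf+O(1)\le C\chi\sqrt{n\ell}+C\ell^2.$$

Thus $n\chi^2\le C\ell^2$. As $\|p-f\|_1\le\chi(\int p)^{1/2}$, this is the first bound in (9).

The second bound is trivial for EM and for near components. Let $\kappa<\infty$ and let $s$ be stray. Take a unit eigenvector $e$ of $\Sigma_s$ with eigenvalue $\sigma^2$, and put $u=e'(y-\mu_s)/\sigma$. By (6),

$$\sum_ir_s(y_i)\{1-u(y_i)^2\}\ge c\tau^2/\sigma^2-\nu^0. \tag{10}$$

Let $\tilde g=r_s(1-u^2)1\{u^2\le C_1\ell\}$ with $C_1$ large. By (12), the left side of (10) is $\sum_i\tilde g(y_i)+O(1)$. Also $n\int\tilde gp=O(1)$, because $r_sp=w_s\phi_s$ and $u$ is standard normal under $\phi_s$.

Since $|\tilde g|\le C\ell r_s$, (13) gives $\int\tilde g^2(p+f)\le C\ell^2\chi^2$. Lemma 1(iii) and the Cauchy–Schwarz inequality now give

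$$\sum_i\tilde g(y_i)\le n\int\tilde g(f-p)+C\ell\chi\sqrt{n\ell}+C\ell^2\le Cn\chi^2\ell+C\ell^{5/2}\le C\ell^3.$$

With (10) this proves (9) along the subsequence, which is a contradiction.

Finally let $f$ be normal, and take any sequence of fixed points with $n\to\infty$. By Lemma 2, along a subsequence each component either has weight tending to zero or converges. Hence $p\to\bar p=\sum\bar w_s\bar\phi_s$ in $L^1$, where $\bar w_s>0$ and $\sum\bar w_s=1$. Dividing (6) by $n$, and using Lemma 1 and dominated convergence, we find

$$\int h\,\bar\phi_s\,(f/\bar p-1)=0\qquad\text{for every quadratic }h.$$

Because $\nabla\log f$ is affine, the function $t=\operatorname{div}\{f\nabla(\bar p/f)\}$ has the form $\sum\bar w_s\bar\phi_sh_s$ with quadratic $h_s$. Integration by parts gives

$$0=\int t\,(f/\bar p-1)=\int f\,|\nabla\log(\bar p/f)|^2.$$

So $\bar p=f$, and therefore $\mathcal F=\mathcal F_{\delta_0}$ for large $n$. ∎

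A related use of Stein's identity, for the population likelihood with known covariances, appears in Xu et al. (2024).

## 5 Conclusion

The agreement between variational Bayes and maximum likelihood found by Wang and Titterington (2006) concerns one solution of a correctly specified model. It does not extend to the set of solutions. Each superfluous component multiplies the number of likelihood maxima near the truth by about $n^d$. By Theorem 3 all these maxima estimate the density at nearly the parametric rate, although they report different clusters. A fixed conjugate prior reduces the count to a power of $\log n$. A vague prior brings the spurious solutions back, at first like $\tau^{-\lfloor(d+1)^2/4\rfloor}$ for each superfluous component.

The results have two limitations. The upper bounds count solutions at a fixed resolution and lose logarithmic factors, whereas the lower bounds apply equally to the raw count. Also, when $m_0\ge2$, variational fixed points far from the true density are controlled only by Theorem 1(b), and their exact number remains open.

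## Appendix: Proofs of Theorems 1 and 2 and auxiliary results

### Appendix A *Preliminary facts and two lemmas.*

We use two elementary facts.

**(N1)** If $\sum_jh_j\phi_j=0$ for different normal densities $\phi_j$ and polynomials $h_j$, then every $h_j=0$. To see this, compare rates of growth along a generic line.

**(N2)** If positive combinations $\sum_{s\le m}w_s\phi_s$ converge in $L^1$ and $\theta_s$ leaves every compact set, then $w_s\to0$. Indeed, $w_s\phi_s$ is uniformly integrable and tight, and it tends to zero in measure on bounded sets.

**Lemma 1** *Let $f\le Ce^{-c|y|^2}$. With probability 1 the sample is regular for all large $n$, in the following sense.*

*(i) It lies in a ball $B=\{|y|^2\le C\ell\}$ for which $\int_{B^c}(1+|y|^2)f\le n^{-4}$.*

*(ii) No slab of width $n^{-C}$ contains $d+1$ observations.*

*(iii) Let $g=1\{h_0\le0\}\sum_sr_sh_s$ be bounded, where $h_0,\ldots,h_m$ are any quadratic polynomials and the $r_s$ are the label probabilities of any $m$-component normal mixture. Then*

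$$\Big|\sum_ig(y_i)-n\int gf\Big|\le C\Big(n\ell\int g^2f\Big)^{1/2}+C\ell\sup|g|. \tag{11}$$

**Proof.** In each part we bound the probability of failure by $O(n^{-2})$ and use the Borel–Cantelli lemma. Part (i) is a union bound.

For (ii), $d+1$ points of $B$ in a slab of width $t$ span a simplex of volume at most $Ct\ell^d$. One of them is then within $(Ct\ell^d)^{1/d}$ of the affine hull of its predecessors. A slab has probability at most $C$ times its width, so a union bound over the $n^{d+1}$ tuples applies.

For (iii), we may assume by scaling that $\sup|g|=1$. The subgraphs of these functions form a definable family in the real exponential field, and hence a Vapnik–Chervonenkis class (Wilkie (1996); Laskowski (1992)). For such a class, bounded by 1 and with second moments at most $t\ge\ell/n$, the supremum of the left side of (11) is at most $C(n\ell t)^{1/2}$ with probability at least $1-n^{-3}$ (Giné and Guillou (2001)). Apply this to the $O(\ell)$ dyadic values of $t$. ∎

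Write $R_s(y)^2=(y-\mu_s)'\Gamma_s(y-\mu_s)$.

**Lemma 2** *For a regular sample and any fixed point, $|\mu_s|^2+\|\Sigma_s\|\le C\ell$ for all $s$. If $N_s\ge c_0n$ and $n$ is large, then $\theta_s$ lies in a compact set depending on $c_0$. Moreover, on $B$,*

$$\frac{r_s}{N_s+\nu^0}\le n^C\phi_s,\qquad\text{and}\qquad r_s\le n^Ce^{-R_s^2/2}\quad\text{if }\kappa<\infty. \tag{12}$$

**Proof.** The first claim follows from (3) and (4). If $N_s\ge c_0n$, the same equations bound $\mu_s$ and $\Sigma_s$, because $\sum|y_i|^2\le Cn$ by (11).

Let $e$ be a unit eigenvector of such a $\Sigma_s$, with eigenvalue $\sigma^2$. By (4) and Markov's inequality, the slab $|e'(y-\mu_s)|\le2\sigma$ contains at least $N_s/2$ observations. By (11) it contains at most $Cn\sigma+C\ell$. Hence $\sigma\ge c$.

Some component has $N_s\ge n/m$, so $p_\Theta\ge n^{-C}$ on $B$. This gives (12), since $\omega(N)\le C(N+\nu^0)$ and $\Sigma_s\ge\Phi^0/(n+\nu^0)$. ∎

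### Appendix B *A direction of improvement near the true density.*

The Fisher information of an overfitted mixture is singular, so the usual expansion of the score is not available. The next lemma replaces it. Ideals of analytic functions are a standard tool for singular models (Watanabe (2009)). Step 3 adapts the argument behind the gradient inequality of Bochnak and Łojasiewicz (1971).

**Lemma 3** *Let $f=\sum_{j\le m_0}\pi_j^*\phi_j^*$. Consider a sequence $p=\sum_{s\le m}w_s\phi_s$, with all $w_s>0$, that tends to $f$ in $L^1$, and put $\chi^2=\int(p-f)^2/p$. Along a subsequence the components divide into near ones, whose parameters converge to those of a true component, and stray ones, with sum $q=\sum_{\rm stray}w_s\phi_s$, so that the following holds. There are quadratic polynomials $h_s$ with bounded coefficients, equal to 1 for stray $s$, such that $g=\sum_sw_s\phi_sh_s/p$ satisfies*

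$$\int g(p-f)\ge\tfrac12\chi^2,\qquad\int g^2f\le C\chi^2,\qquad\int(q/p)^2(p+f)\le C\chi^2. \tag{13}$$

*The constants may depend on the subsequence.*

**Proof.** Pass to a subsequence in which the weights converge and each $\theta_s$ either converges or leaves every compact set. Call $s$ near if $\phi_s$ tends to some $\phi_j^*$, and then write $s\to j$. By (N1) and (N2), $\sum_{s\to j}w_s\to\pi_j^*$.

Fix $\eta>0$ with $\int fe^{4\eta|y|^2}<\infty$, and let $E=fe^{\eta|y|^2}$. Eventually $p\ge cfe^{-\eta|y|^2}$. Hence $\chi$ is finite and

$$\int E^2/p+\int fE^2/p^2\le C. \tag{14}$$

Let $z$ collect $(w_s,\mu_s,\Sigma_s)$ for the near components, let $z^0$ be its limit, and put $F(z,y)=\sum_{\rm near}w_s\phi_s(y)-f(y)$.

*Step 1: a finite expansion.* For each multi-index $\alpha$, let $A_{j\alpha}(z)$ be the coefficient of $\xi^\alpha$ in

$$\sum_{s\to j}w_s\exp\{-\xi'(\mu_s-\mu_j^*)+\tfrac12\xi'(\Sigma_s-\Sigma_j^*)\xi\}-\pi_j^*.$$

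It is a polynomial that vanishes at $z^0$ to order at least $\max(1,|\alpha|/2)$. By the heat equation, the Taylor series of $F(\cdot,y)$ at $z^0$ is $\sum A_{j\alpha}\partial^\alpha\phi_j^*(y)$.

Let $\mathfrak m$ be the maximal ideal of the Noetherian local ring of holomorphic germs at $z^0$, and let $\mathfrak a$ be the ideal generated by all the $A_{j\alpha}$. For each integer $K$, the remainder

$$U(z,y)=F(z,y)-\sum_j\sum_{|\alpha|<2K}A_{j\alpha}(z)\,\partial^\alpha\phi_j^*(y)$$

lies in $\mathfrak m^K$. Krull's intersection theorem therefore gives $F(\cdot,y)\in\mathfrak a$. Choose $K$ so large that the finite vector $A=(A_{j\alpha})_{|\alpha|<2K}$ generates $\mathfrak a$ and, by the Artin–Rees lemma, $\mathfrak a\cap\mathfrak m^K\subset\mathfrak m\mathfrak a$. Then $U(\cdot,y)\in\mathfrak m\mathfrak a$ for every $y$.

We now use Cartan's division theorem with bounds (Gunning and Rossi (1965), Section II.D). Given generators of an ideal and a complex neighbourhood of $z^0$, it provides a smaller neighbourhood and a constant $C$ with the following property. Every bounded holomorphic function on the first neighbourhood whose germ lies in the ideal is, on the second, a combination of the generators with holomorphic coefficients bounded by $C$ times its supremum.

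On a small complex neighbourhood, $|U(z,y)|\le CE(y)$. We take the generators $(z_i-z_i^0)A_{j\alpha}$ and apply Cauchy's estimates to the coefficients. For $z$ near $z^0$ and any direction $X$ in $z$-space, this gives

$$|U|\le C|z-z^0|\,|A|\,E,\qquad|\partial_XU|\le C\big(|X|\,|A|+|z-z^0|\,|\partial_XA|\big)E. \tag{15}$$

In particular $|F|\le C|A|E$.

*Step 2: the stray components cannot cancel $F$.* We claim that $|A|\le C\|p-f\|_1$, and hence $|A|\le C\chi$. Otherwise, along a further subsequence, $\|p-f\|_1/|A|\to0$ and $A/|A|\to\bar A\ne0$. Since $q=p-f-F$, (15) gives

$$q/|A|\longrightarrow-\sum\bar A_{j\alpha}\partial^\alpha\phi_j^*\quad\text{in }L^1.$$

By (N2), this limit is also a combination of normal densities other than the $\phi_j^*$. That contradicts (N1).

*Step 3: choice of the direction.* Fix $\epsilon>0$. Let $Z$ be the set of real $z$ with positive weights for which no $X$ satisfies

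$$|X|\le\epsilon,\qquad|X_{w_s}|\le2w_s\ \text{ for all near }s,\qquad|\partial_XA(z)-A(z)|\le\epsilon|A(z)|.$$

This set is semialgebraic, and $A\ne0$ on it. Suppose that $z^0$ is in its closure. The curve selection lemma (Bochnak et al. (1998), Proposition 8.1.13) then gives an analytic arc with $z(0)=z^0$ and $z(t)\in Z$ for small $t>0$.

Let $k\ge1$ be the order of vanishing of $A(z(t))$, and put $X=t\dot z(t)/k$. Then $X\to0$ and $\partial_XA=A+o(|A|)$. If $w_s(t)$ vanishes to order at most $k$, then $|X_{w_s}|\le2w_s$ for small $t$. If it vanishes to a higher order, then $X_{w_s}=o(|A|)$ and we replace this coordinate by zero. Thus $z(t)\notin Z$ for small $t$, a contradiction.

It follows that along our sequence there are $X\to0$ with $|X_{w_s}|\le2w_s$ and $\partial_XA=A+o(|A|)$.

*Step 4: conclusion.* For near $s$ put $h_s=\partial_X\log(w_s\phi_s)$, which is a quadratic with bounded coefficients. Then $gp=\partial_XF+q$. By Steps 1–3,

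$$|gp-(p-f)|=|\partial_XF-F|\le o(\chi)E.$$

The first inequality in (13) follows from (14) and the Cauchy–Schwarz inequality.

Next, $q=p-f-F$ gives $\int q^2/p\le C\chi^2$. Where $f>2p$ we have $f\le2(f-p)^2/p$. Since $q\le p$, it follows that $\int(q/p)^2f\le2\int q^2/p+2\chi^2$, which proves the third inequality. The second follows from $|g|\le q/p+C\chi E/p$ and (14). ∎

### Appendix C *The number of normal densities of a given shape.*

Let $\mathbb G$ be the group of maps $a(y)=Ly+t$, with $L$ upper triangular and with unit diagonal. We call its elements *sites*. Lebesgue measure on the free entries of $(L,t)$ is invariant under group translations. For $D=\operatorname{diag}(\delta_1,\ldots,\delta_d)$ with $0<\delta_1\le\cdots\le\delta_d$, put

$$u_a(y)=D^{-1}a(y),\qquad v=|D|,\qquad V(D)=\prod_i\delta_i\prod_{i<j}\frac{\delta_i}{\delta_j}=\prod_j\delta_j^{\,d+2-2j}.$$

Let $\phi_{D,a}$ be the density under which $u_a(y)$ is standard normal.

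By affine invariance, $\|\phi_{D,a}-\phi_{D,a'}\|_1$ depends only on the element $D^{-1}a'a^{-1}D$ of $\mathbb G$. For $0<r\le1$, it is less than $r$ exactly when this element lies in a certain bounded neighbourhood of the identity. Conjugation by $D$ multiplies $L_{ij}$ by $\delta_i/\delta_j$ and $t_i$ by $\delta_i$. Therefore the sites within distance $r$ of a given site have measure $c(r)V(D)$, where $0<c(r)<\infty$.

*Covering.* Consider a normal density with $|\mu|^2\le C\ell$ and principal standard deviations $n^{-C}\le\sigma_1\le\cdots\le\sigma_d\le C\sqrt\ell$. After a permutation of coordinates, Cholesky factorisation with pivoting gives $\Gamma=L'D^{-2}L$, with $|L_{ij}|\le1$ and $D$ as above. Since $L$ and $L^{-1}$ are bounded, $c\le\delta_j/\sigma_j\le C$.

Round the $\delta_j$ to a fine geometric grid, which leaves $O(\ell^d)$ shapes $D$. For each shape and permutation, choose a maximal $1/8$-separated set among the sites with $|L_{ij}|\le1$ and $|t|\le C\sqrt\ell$. Comparison of volumes shows that it has at most $\ell^C/V(D)$ members. Together these sets form a *net*, and each density under consideration is within $1/4$ of a member of the net.

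*Packing.* Let $\Xi$ be a fixed compact set of normal parameters, and let $m_1<m$.

**Lemma 4** *Suppose that, for each $(a_j)_{m_1<j\le m}$ in a set of measure at least $c$, there is a stable fixed point whose components with $j>m_1$ are $v^{-1}\phi_{\vartheta_j}(u_{a_j}(y))$, with $\vartheta_j\in\Xi$. Then at least $c'V(D)^{-(m-m_1)}$ of these fixed points are pairwise distinct.*

**Proof.** Take a maximal pairwise distinct family. Each of the fixed points then has all its components within distance 1 of components of one member of the family.

If two normal densities are within distance 1, then in coordinates that make one of them standard the parameter of the other lies in a fixed compact set. Hence, if the components at sites $a$ and $a'$ are both within distance 1 of the same normal density, then $D^{-1}a'a^{-1}D$ is bounded. One member of the family therefore accounts for a set of tuples of measure at most $\{CV(D)\}^{m-m_1}$. ∎

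### Appendix D *Proofs of the upper bounds.*

*Step 1: components contain observations.* Take a component $s$ of any fixed point, with principal standard deviations $\sigma_1\le\cdots\le\sigma_d$. Let $k$ be the number of these that are at most $\tau\ell^2$, so that $k=0$ for EM. Put

$$\xi_i=\frac{r_s(y_i)}{N_s+\nu^0},\qquad R^2=C_1\log(n+1/\sigma_1).$$

By (12), given $K$ we can choose $C_1$ so that the observations outside the ellipsoid $\{R_s\le R\}$ contribute at most $(n+1/\sigma_1)^{-K}$ to $\sum_i\xi_i\{1+R_s(y_i)^2\}$. If $\kappa<\infty$, then $\sigma_1\ge n^{-C}$ and $R^2\le C\ell$.

Suppose that $k<d$ and that the ellipsoid contains at most $d-k$ observations. Let $z_i\in\mathbb R^{d-k}$ be the standardised coordinates of $y_i-\mu_s$ along the $d-k$ longest axes. The observations in the ellipsoid satisfy $e'z_i=t$ for some unit vector $e$ and some $|t|\le R$. By (3) and (4),

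$$\sum_i\xi_i(e'z_i)^2=1+O(\ell^{-3}),\qquad\sum_i\xi_i\,e'z_i=O(\ell^{-3/2}),$$

and both error terms vanish for EM. Over the ellipsoid, the first sum is $t$ times the second, which gives $1=o(1)$. Hence the ellipsoid contains at least $d-k+1$ observations. For EM, Lemma 1(ii) now gives $\sigma_1\ge n^{-C}$, so $R^2\le C\ell$ in every case.

The conclusion also holds for $k=d$ unless the ellipsoid contains no observation. In that exceptional case $N_s\le Cn^{-K}$, and (3) gives $|\mu_s-\rho^0|\le\tau$ if $K$ is large.

*Step 2: counting components.* Consider the components of all EM fixed points in Theorem 1(a), or of all members of $\mathcal F_\delta$ in Theorem 2. In the latter case $\sigma_1\ge c\tau\ell^{-3/2}$ by Theorem 3. The exceptional components are therefore covered by $\ell^C$ balls of radius $1/4$.

Every other component is within $1/4$ of a net member $\phi_{D,a}$ whose ellipsoid $\{|u_a|^2\le C\ell\}$ contains $d-k+1$ observations. For given $D$ and $k$, the expected number of such members is at most

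$$\ell^C\,V(D)^{-1}\min(1,nv)^{d-k+1}.$$

Up to factors $\ell^C$ we have $\delta_j=n^{-b_j}$, where $\kappa\ge b_1\ge\cdots\ge b_d\ge0$ and $b_1=\cdots=b_k=\kappa$. If $\sum b_j\le1$, the exponent of $n$ in the last display is $H(b)\le\gamma(\kappa)$. If $\sum b_j\ge1$, it is

$$H(b)-(d-k+1)\Big(\sum_jb_j-1\Big)=d-k+1-\sum_{j>k}(2j-k-1)b_j. \tag{16}$$

There are two cases.

- If $\sum_{j\le k}b_j\ge1$, then (16) is at most $d-k+1=H(1/k,\ldots,1/k,0,\ldots,0)\le\gamma(\kappa)$.
- Otherwise, shrink the $b_j$ with $j>k$ by a common factor until $\sum b_j=1$. This does not decrease (16), which becomes a value of $H$ admissible in (8).

The expected number of net members needed is thus at most $n^{\gamma(\kappa)}\ell^C$. One net serves for all $n$ in $[2^i,2^{i+1}]$, and the number of observations in an ellipsoid increases with $n$. Markov's inequality with an extra factor $i^2$ and the Borel–Cantelli lemma make the bound almost sure.

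*Step 3: counting fixed points.* Two fixed points whose components are assigned to the same balls of radius $1/4$ are not distinct. By Lemma 2, components with $N_s\ge cn$ need only a bounded number of balls. Every fixed point has one such component. For small $\delta$, every member of $\mathcal F_\delta$ has $m_0$ of them, by (N1) and (N2). This proves the upper bounds in Theorems 1(a) and 2. The last sentence of Theorem 2 follows from Theorem 3.

*Step 4: proof of Theorem 1(b).* Let $\kappa=0$, $p=p_\Theta$ and $G=\max_s\|\Gamma_s\|$, so that $c\le G\le Cn$. With $\Delta$ the Laplacian, put

$$g=\frac{\Delta p}{p}=\sum_sr_s\{|\Gamma_s(y-\mu_s)|^2-\operatorname{tr}\Gamma_s\}.$$

By (6), $\sum_ig(y_i)\le CG-cG^2$. Integration by parts gives

$$\int gf=\int f|\nabla\log p|^2-\int\nabla f\cdot\nabla\log p\ \ge\ -\frac14\int\frac{|\nabla f|^2}f.$$

By (12), $|g|\le CG\ell$ on $B$, and by Lemma 1(i), $n\int_{B^c}|g|f=o(1)$. Hence (11) yields $G^2\le Cn+CGn^{1/2}\ell^{3/2}$. Every component therefore has $\sigma_1\ge n^{-1/4}\ell^{-C}$.

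By (4), $N_s+\nu^0\ge c\sigma_1^{-2}$. The ellipsoid of Step 1 contains at least $N_s-1$ observations, and by (11) it contains at most $nv\ell^C+C\ell$. So either $\sigma_1\ge\ell^{-C}$ or $nv\ge\ell^{-C}$. Up to logarithmic factors, the shape is then admissible in (8) with $\kappa=1/4$. The net has at most $n^{\gamma(1/4)}\ell^C$ members of these shapes, and Step 3 completes the proof. ∎

### Appendix E *Proof of the lower bound in Theorem 2.*

*Step 1: the principal components.* Let $\theta=(x_s/n,\mu_s,\Gamma_s)_{s\le m_0}$, with mixture $p_\theta$ and true value $\theta^*$. Let $\mathcal L_0$ be (7) for these components alone. By (5), the terms $x_s-\Omega(x_s)+P(\theta_s)$ have bounded first and second derivatives near $\theta^*$.

The matrix $\int\nabla p_{\theta^*}\nabla p_{\theta^*}'/f$ is positive definite by (N1). The uniform strong law therefore gives $\nabla^2\mathcal L_0\le-cnI$ on a fixed neighbourhood of $\theta^*$. By the law of the iterated logarithm for the score, $\mathcal L_0$ has a critical point $\hat\theta$ with $|\hat\theta-\theta^*|\le\ell n^{-1/2}$ for all large $n$.

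*Step 2: the sites.* Let $b$ attain the maximum in (8). Since $\kappa>0$, we have $b_1>0$. Let $\alpha$ be a large constant, and put

$$\delta_j=\min(1,\alpha^4n^{-b_j}),\qquad S=(nv)^{1/2}.$$

For large $n$ we have $S\ge\alpha^2$, $v\le n^{-c}$ and $\delta_1\ge\tau$, and $V(D)$ is a constant multiple of $n^{-\gamma(\kappa)}$. In the rest of this appendix, $c$, $C$ and $C_1$ do not depend on $\alpha$, and $n$ is taken large after $\alpha$ has been fixed.

Let $\mathbb A$ be the set of sites with all free entries in $[0,1]$. For $a\in\mathbb A$ we have $|y|\le C(1+|u_a(y)|)$. Let $\Xi$ be a small closed ball around $\vartheta_0=(0,KI)$. If the precision $K$ is large enough, then all derivatives in $(\theta,\vartheta)$ of $\phi_\vartheta(u_a(y))/p_\theta(y)$, up to any fixed order, are bounded by $CE_a(y)$, where $E_a=\exp(-|u_a|^2)$. Integrating over $y$, and over the translation part of $a$, gives

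$$\int E_a(y)f(y)\,dy\le Cv,\qquad\sup_y\int_{\mathbb A}E_a(y)\,da\le Cv. \tag{17}$$

Define

$$\langle g,g'\rangle_a=\frac1v\int\frac{g(u_a(y))\,g'(u_a(y))}{f(y)}\,dy,\qquad W_a=\frac1{S^2}\sum_iE_a(y_i),$$

$$Z_a(\vartheta)=\frac1S\sum_i\frac{\phi_\vartheta(u_a(y_i))}{f(y_i)}-S,\qquad Q_a(\vartheta)=\frac1{S^2}\sum_i\frac{\phi_\vartheta(u_a(y_i))^2}{f(y_i)^2}.$$

Let $\|\cdot\|_*$ be an $L^2$ Sobolev norm on functions of $\vartheta\in\Xi$ that dominates the $C^2$ norm, and put

$$Y_a=\big\|Z_a-\alpha\langle\phi_\vartheta,\phi_{\vartheta_0}\rangle_a\big\|_*+\alpha\big\|Q_a-\|\phi_\vartheta\|_a^2\big\|_*+W_a.$$

*Step 3: a positive fraction of sites have bounded $Y_a$.* We use Le Cam's change of measure. Let $\mathbb P_1$ be the law of a sample from

$$f_1=(1-w)f+w\,v^{-1}\phi_{\vartheta_0}(u_a(\cdot)),\qquad w=\alpha S/n.$$

Then $|f_1-f|\le C(\alpha/S)f\le f$. Under $\mathbb P_1$, (17) gives the following, with variances taken in the Hilbert norm $\|\cdot\|_*$.

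- $Z_a$ has mean $\alpha\langle\phi_\vartheta,\phi_{\vartheta_0}\rangle_a-\alpha v$ and variance at most $C$.
- $Q_a$ has mean within $C\alpha/S$ of $\|\phi_\vartheta\|_a^2$ and variance at most $C/S^2$.
- $W_a$ has mean at most $C$.

Hence $\mathbb E_1Y_a\le C_1$, and $\mathbb P_1(Y_a\le2C_1)\ge1/2$. Since $\int(f_1-f)^2/f\le Cw^2/v=C\alpha^2/n$, the likelihood ratio of the sample has second moment at most $e^{C\alpha^2}$ under $f$. By the Cauchy–Schwarz inequality,

$$\mathbb P(Y_a\le2C_1)\ge\tfrac14e^{-C\alpha^2}=:c_\alpha.$$

Let $G_a=\min\{1,(3-Y_a/C_1)_+\}$. By (17), changing one observation changes $\int_{\mathbb A}G_a\,da$ by at most $Cv/S$, and $n(v/S)^2=v$. By the bounded differences inequality (McDiarmid (1989)), this integral is less than $c_\alpha/2$ with probability at most $\exp(-cc_\alpha^2/v)$, which is summable. So, with probability 1 for large $n$, the sites with $Y_a\le3C_1$ have measure at least $c_\alpha/2$.

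For such a site $a$, the overlap $S^{-2}\sum_iE_a(y_i)E_{a'}(y_i)$ has integral at most $Cv$ over $a'\in\mathbb A$. It exceeds $v^{1/2}$ only on a set of measure $O(v^{1/2})$. Call a tuple $(a_j)_{m_0<j\le m}$ *good* if every $Y_{a_j}\le3C_1$ and all its pairwise overlaps are at most $v^{1/2}$. The measure of the good tuples is then bounded away from zero.

*Step 4: a good tuple gives a stable fixed point.* Put $\theta=\hat\theta+\alpha hn^{-1/2}$ with $|h|\le1$. For $j>m_0$, give component $j$ the density $v^{-1}\phi_{\vartheta_j}(u_{a_j}(y))$ and the coefficient $x_j=\alpha St_j$, where $1/2\le t_j\le2$. Then

$$\mathcal L=\mathcal L_0(\theta)+\sum_i\log(1+\zeta_i)-\alpha S\sum_jt_j+\sum_j\{x_j-\Omega(x_j)+P(\theta_j)\},$$

$$\zeta_i=\frac\alpha S\sum_jt_j\frac{\phi_{\vartheta_j}(u_{a_j}(y_i))}{p_\theta(y_i)}.$$

We measure errors by their first and second derivatives in $(h,t,\vartheta)$.

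- Replacing $\log(1+\zeta_i)$ by $\zeta_i-\zeta_i^2/2$ costs $C(\alpha/S)^3S^2\sum_jW_{a_j}\le C\alpha$.
- Replacing $p_\theta$ by $f$ costs $C\alpha S\ell n^{-1/2}=C\alpha\ell v^{1/2}=o(1)$.
- Dropping the products of different components from $\zeta_i^2$ costs $C\alpha^2v^{1/2}=o(1)$.
- The last sum in $\mathcal L$ contributes $O(1)$. For $x_j-\Omega(x_j)$ this follows from (5). For $P(\theta_j)$, note that $\Gamma_j$ and its derivatives are $O(\delta_1^{-2})$, that $\Phi^0$ and $\beta^0$ are $O(\tau^2)$, and that $\mu_j$ and the derivatives of $\mu_j$ and $\log|\Gamma_j|$ are bounded.

What remains is $\mathcal L_0+\sum_j\{\alpha t_jZ_{a_j}(\vartheta_j)-\alpha^2t_j^2Q_{a_j}(\vartheta_j)/2\}$. Since $Y_{a_j}\le3C_1$, we obtain

$$\alpha^{-2}\mathcal L=\text{const}+\alpha^{-2}\mathcal L_0(\hat\theta+\alpha hn^{-1/2})-\frac12\sum_j\|t_j\phi_{\vartheta_j}-\phi_{\vartheta_0}\|_{a_j}^2+O(1/\alpha). \tag{18}$$

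The explicit part of (18) has zero gradient at $h=0$, $t_j=1$, $\vartheta_j=\vartheta_0$. Its Hessian in $h$ is at most $-cI$ by Step 1. At this point its Hessian in $(t_j,\vartheta_j)$ is minus the Gram matrix of the first derivatives of $t\phi_\vartheta$. That matrix is uniformly positive definite, because $\|g\|_a^2\ge\int g^2/\sup f$. The third derivatives in $(t_j,\vartheta_j)$ are uniformly bounded.

The explicit part therefore has Hessian at most $-cI$ on a ball whose radius does not depend on $\alpha$, $n$ or the sites. For large $\alpha$, the function $\mathcal L$ has negative definite Hessian on this ball and is smaller on the boundary than at the centre. Its interior maximum is a stable fixed point.

The extra weights $x_j/n$ tend to zero and $\theta\to\theta^*$, so this fixed point lies in $\mathcal S_\delta$ for large $n$. Lemma 4 with $m_1=m_0$ gives the lower bound. ∎

### Appendix F *Proof of the lower bound in Theorem 1.*

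We now take one principal component. Let $\theta^*$ have weight 1 and the mean and covariance of $f$, and let $\hat\theta$ be its sample version. Then $\hat\theta\to\theta^*$, $\nabla\mathcal L_0(\hat\theta)=0$, and $\nabla^2\mathcal L_0\le-cnI$ near $\theta^*$.

For a small constant $\eta>0$, take $D=\operatorname{diag}(\eta/n,1,\ldots,1)$. Thus $nv=\eta$ and $V(D)=(\eta/n)^d$. Define $\mathbb A$, $\Xi$ and $E_a$ as in Appendix E; the bounds on derivatives and (17) still hold. Fix points $u^0,\ldots,u^d$ whose empirical mean and covariance are those of $\phi_{\vartheta_0}$. The function

$$\Lambda(x,\vartheta)=\sum_{k=0}^d\log\{x\phi_\vartheta(u^k)\}-x$$

has a maximum with negative definite Hessian at $(d+1,\vartheta_0)$.

Let $I_a$ be the indicator that each of the sets $\{|u_a(y)-u^k|\le\eta\}$ contains exactly one observation. We call these observations the *vertices* of $a$. Let $J_a$ be the sum of $E_a(y_i)$ over the observations outside these sets, and put

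$$G_a=I_a\min\{1,(2-J_a/\eta^2)_+\}.$$

Each of the $d+1$ sets has probability at least $c(\eta)/n$. The set $\{|u_a|\le1/\eta\}$ lies in a slab of width at most $2/n$. So, with probability at least $c'(\eta)>0$, we have $I_a=1$ and all other observations satisfy $|u_a|>1/\eta$. Conditionally on this event,

$$\mathbb EJ_a\le C\eta\int_{|u|>1/\eta}e^{-|u|^2}du\le\eta^2/2.$$

Hence $\mathbb EG_a\ge c'(\eta)/2$.

Replacing $y_i$ by $y_i'$ changes $G_a$ by at most $C(\eta)\{E_a(y_i)+E_a(y_i')\}$. By (17), it changes $\int_{\mathbb A}G_a\,da$ by $O(1/n)$. The bounded differences inequality shows that, with probability 1 for large $n$, the sites with $G_a>0$ have measure bounded away from zero. A given observation is a vertex only for a set of sites of measure $O(1/n)$. Therefore the tuples $(a_2,\ldots,a_m)$ with all $G_{a_j}>0$ and with disjoint sets of vertices also have measure bounded away from zero.

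Fix such a tuple, and put $\theta=\hat\theta+hn^{-1/2}$. With $x_j$ near $d+1$, component $j$ contributes $x_j\phi_{\vartheta_j}(u_{a_j}(y))/\eta$ to $p_\Theta$. We again measure errors by their first and second derivatives, with constants independent of $\eta$.

At a vertex $y_i$ of $a_j$, we have $E_{a_{j'}}(y_i)\le2\eta^2$ for $j'\ne j$, and $y_i$ is bounded. The corresponding term of $\mathcal L-\mathcal L_0$ is therefore

$$\text{const}+\log\{x_j\phi_{\vartheta_j}(u^k)\}+O(\eta)+O(n^{-1/2}).$$

The observations that are not vertices contribute $O(\eta^{-1}\sum_jJ_{a_j})=O(\eta)$ in total. Thus

$$\mathcal L=\text{const}+\mathcal L_0(\hat\theta+hn^{-1/2})+\sum_{j=2}^m\Lambda(x_j,\vartheta_j)+O(\eta).$$

For small $\eta$, the argument following (18) gives a stable fixed point. Lemma 4 with $m_1=1$ then yields $M(\mathcal S)\ge cn^{(m-1)d}$. ∎
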